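# Exponential Iteration Counts for a Globalized SQP-Method in Control of the Instationary Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Hinze globalized the SQP-method for Navier–Stokes control by a curvature test and a line search on an exact penalty functional. We show that this globalization can cost exponentially many iterations in the time horizon $T$. For every bounded planar Lipschitz domain, every viscosity and every sufficiently small control cost, we construct smooth tracking problems on which the undamped method converges quadratically, uniformly in $T$. Started from zero and using the explicit penalty formula, the globalized method needs $e^{(\sigma+o(1))T}$ iterations to reach a fixed small tolerance, where $\sigma>0$. From another starting point the curvature test misses negative curvature. Then every line search that never increases both cost and infeasibility is exponentially slow, even with second order corrections. For bounded iterates we prove an exponential upper bound.

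**Key words.** globalized SQP-method, iteration complexity, line search, Navier–Stokes equations, optimal control.

**AMS subject classification.** 49M15, 49M37, 76D55, 90C55.

## 1 Introduction

We ask how many iterations the globalized SQP-method of Hintermüller and Hinze [6] can need for the tracking problem

$$
\begin{cases}
\text{minimize } J(y,u)=\frac12\|y-z\|^2+\frac c2\|u\|^2\quad\text{subject to}\\
y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla\pi=u,\quad \operatorname{div}y=0\quad\text{in }Q=(0,T)\times\Omega,\\
y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=0.
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $T\ge1$, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and scalar product of $U=L^2(Q)^2$. The cost functional and the control space are those of the numerical test in [6]. The convergence theorem of [6] assumes bounded iterates and penalty parameters, and it gives no iteration count.

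Local convergence of the undamped method was analyzed by Hinze and Kunisch [7]. It is classical that penalty functionals and filters can reject good steps (Maratos [10], Fletcher *et al* [5]) and that large penalty parameters slow down progress [2]. Complexity bounds usually concern the dependence on the tolerance [3, 4]. For discrete-time problems, Na *et al* [11] obtain uniform local convergence on long horizons with an augmented Lagrangian merit function. Lemoine and Münch [9] prove global convergence of a damped Newton method for the state equation, using estimates with exponential Gronwall constants. We know of no published lower bound in terms of the horizon for the method of [6]. In our examples the optimality system is well conditioned uniformly in $T$, so the loss is caused by the globalization.

Let $H$ and $V$ be the usual solenoidal spaces, $P$ the projection onto $H$, and $A:V\to V^*$ the Stokes operator. Put

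$$W=\{v\in L^2(V):v_t\in L^2(V^*)\},\qquad X=W\times U,\qquad Z=L^2(V)\times H.$$

The space $Z^*$ carries the sum norm and $Z$ the dual norm. The symbol $|\cdot|$ denotes the norm of the space to which its argument belongs. With $Sy=y_t+\nu Ay$ and $N(y)=(y\cdot\nabla)y\in L^2(V^*)$, the constraint is

$$e(x)=(Sy+N(y)-u,\ y(0))=0\quad\text{in }Z^*,\qquad x=(y,u).$$

We write $w=(x,\lambda)$ with $\lambda=(p,p_0)\in Z$. The gradient of the Lagrangian $L=J+\langle e,\lambda\rangle$ is

$$F(w)=\big(y-z+e_y(y)^*\lambda,\ cu-p,\ e(x)\big).$$

It is quadratic. For $\delta=(v,s,(q,q_0))$,

$$F(w+\delta)=F(w)+F'(w)\delta+\mathcal Q(\delta),\qquad \mathcal Q(\delta)=\big(N'(v)^*q,\ 0,\ (N(v),0)\big).\tag{1.2}$$

The undamped SQP-method is Newton's method for $F=0$. The globalized method uses the forms

$$L_\gamma(v,s)^2=\|v\|^2+c\|s\|^2+2\gamma\langle N(v),p\rangle,\qquad 0\le\gamma\le1,$$

whose state block we denote by $L_\gamma^{yy}$. Note that $L_1=L_{xx}$.

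**Algorithm 1.1** ([6, Algorithm 4.1]). Choose $w^0$, $\epsilon\in(0,c)$, $\beta\in(0,\frac12)$ and $\epsilon_1,\mu_{-1}>0$. At the iterate $w^n$ proceed as follows.

a.) Put $d^n=e_y^{-1}e$ and $\gamma=1$. Solve
$$L_\gamma\delta_x+e_x^*\hat\lambda=-J_x,\qquad e_x\delta_x=-e.\tag{1.3}$$
If necessary, reduce $\gamma$ and solve again until
$$L_\gamma(\delta_y+d^n,\delta_u)^2\ge\epsilon\|\delta_u\|^2.\tag{1.4}$$

b.) Find $\mu_n\ge\mu_{n-1}$ with
$$\eta_n:=J_x\delta_x-\mu_n|e|\le-\max\{\epsilon\|\delta_u\|^2,\epsilon_1|e|\}\tag{1.5}$$
by one of the following rules.

- (P1) Set $\mu_n=\max\{\mu_{n-1},|m^n|+\epsilon_1\}$, where $m^n=e_y^{-*}L_\gamma^{yy}(d^n+2\delta_y)+\hat\lambda$.
- (P2) Multiply $\mu_{n-1}$ by a fixed factor greater than one as often as needed.

c.) Put $\delta_\lambda=\hat\lambda-\lambda^n$ and $w^{n+1}=w^n+\alpha_n(\delta_x,\delta_\lambda)$, where
$$\alpha_n=\min\Big\{1,\frac{2(1-\beta)|\eta_n|}{J_{xx}(\delta_x)^2+2\mu_n|N(\delta_y)|}\Big\},\tag{1.6}$$
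and $\alpha_n=1$ if $\delta_x=0$.

Since $\delta_y+d^n=-e_y^{-1}e_u\delta_u$, condition (1.4) is the reduced Hessian test of [6]. Rule (P1) is the formula of [6, Lemma 3.1], which states that every $\mu_n\ge|m^n|+\epsilon_1$ satisfies (1.5). Rule (P2) is the alternative mentioned after that lemma. By [6, Lemma 3.2], step c.) reduces $J+\mu_n|e|$ by at least $\beta\alpha_n|\eta_n|$.

We also consider the more general steps

$$x^{n+1}=x^n+\alpha_n\delta_x+\alpha_n^2(\hat\delta,0),\qquad \lambda^{n+1}=\lambda^n+\alpha_n\delta_\lambda,\qquad 0<\alpha_n\le1.\tag{1.7}$$

Each step is either *straight*, with $\hat\delta=0$, or *corrected*, with $\hat\delta=-e_y^{-1}(N(\delta_y),0)$ as in [6, (4.15)]. We call the corrections *restricted* if they are used only with $\alpha_n=1$, as in the implementation of [6]. This includes the case of no corrections.

For every $\Omega$ and $\nu>0$ there are $\sigma,c_0>0$ such that the next two theorems hold whenever $0<\epsilon<c\le c_0$ and $T$ is large. The number $\sigma$ is the growth rate of an unstable vortex. The positive constants $C,\rho,\tau_0$ do not depend on $T$.

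**Theorem 1.1.** There are solenoidal desired states $z\in C_0^\infty(Q)^2$, with each derivative bounded uniformly in $T$, for which the following holds.

i. Problem (1.1) has a unique global minimizer $x^*$, with multiplier $\lambda^*$. On $\mathcal B=\{w:|w-w^*|\le\rho\}$ both $F'(w)$ and $F'(w)^{-1}$ are bounded by $C$. Started at $0$ or in $\mathcal B$, the undamped method satisfies
$$|w^n-w^*|\le C\,2^{-2^{n-1}}\qquad(n\ge1).\tag{1.8}$$

ii. Fix $\tau\in(0,\tau_0]$. Let $n_T(w^0)$ be the first index at which Algorithm 1.1 with (P1) achieves $|F(w^n)|\le\tau$. Then
$$\lim_{T\to\infty}\frac{\log n_T(0)}T=\sigma,\qquad \lim_{T\to\infty}\frac1T\log\sup_{w^0\in\mathcal B}n_T(w^0)=2\sigma.$$

iii. There is a ball of radius $1/C$ with feasible center in which every feasible $w^0$ has $n_T(w^0)\ge e^{\sigma T/2}$.

iv. Start at $0$ and use (P1). Replace c.) by any steps (1.7) that do not increase $J+\mu_n|e|$, with $\alpha_0=1$. Then reaching $|F(w^n)|\le\tau_0$ takes at least $e^{\sigma T/2}/(C\sqrt T)$ steps. With restricted corrections it takes at least $e^{\sigma T}/(CT)$ steps.

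The delay in Theorem 1.1 is due to (P1). From the same starting points (P2) needs only $O(T)$ iterations for fixed $\tau$; see Section 5.1. Moreover, $\tau_0$ is a small absolute tolerance. The second theorem applies to every penalty rule and to a relative tolerance.

**Theorem 1.2.** There are desired states as in Theorem 1.1, satisfying its assertion i, and starting points with
$$y^0(0)=0,\qquad |w^0-w^*|\le C,\qquad |F(w^0)|\ge1/C,$$
from which the undamped method satisfies (1.8) and the following holds. Let the directions be computed by a.), and take any steps (1.7), none of which increases both $J$ and $|e|$. Then
$$J(x^{n+1})>J(x^n)\quad\text{and}\quad|F(w^n)|\ge\tfrac12|F(w^0)|\qquad\text{for all }n<e^{\sigma T/2}/C.$$
With restricted corrections this holds for all $n<e^{\sigma T}/C$. In particular, the latter bound applies to Algorithm 1.1 with either penalty rule.

The last theorem is a quantitative form of [6, Theorem 4.1] for problem (1.1).

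**Theorem 1.3.** Let $c>0$ and $\|z\|\le M$. Suppose that Algorithm 1.1, with (P1) or (P2), is well defined and that $|w^n|\le M$ for all $n$. Then
$$\sum_{n\ge0}|F(w^n)|^2\le e^{C(1+M^2)},$$
with $C$ independent of $T$, $z$ and $M$. Hence $|F(w^n)|\le\tau$ for some $n\le e^{C(1+M^2)}\tau^{-2}$. For (P1) and $c\le c_0$, the exponent cannot be replaced by $o(M^2)$.

All results concern the method in function space with exact solution of (1.3).

## 2 An unstable flow

From now on constants are independent of $T$. Constants in $O(\cdot)$-terms are also independent of the small parameters $r,\ell,\theta$ introduced below. Once these parameters are fixed, $C$ may depend on them.

For $\kappa\ge0$, let $|\cdot|_\kappa$ be the norm after multiplication by $e^{\kappa(T-t)}$. Components in $H$ are multiplied by $e^{\kappa T}$. Ladyzhenskaya's inequality gives $|v|_{L^4(Q)}^2\le C|v|_{L^\infty(H)}|v|_{L^2(V)}\le C|v|_W^2$. Therefore

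$$|N'(v)\tilde v|_{\kappa+\kappa'}\le C|v|_\kappa|\tilde v|_{\kappa'}\qquad(v,\tilde v\in W).\tag{2.1}$$

In particular, $F''$ is bounded in each $\kappa$-norm.

A *vortex* is a smooth field $\phi(|\xi-\xi_0|)(\xi-\xi_0)^\perp$ supported in a closed disc about $\xi_0$ inside the domain. Radially symmetric fields that point in the radial direction are gradients. Hence concentric vortices $\Phi,\tilde\Phi$ satisfy

$$N(\Phi)=0,\qquad N'(\Phi)^*\tilde\Phi=P\big[(\nabla\Phi)^t\tilde\Phi-(\Phi\cdot\nabla)\tilde\Phi\big]=0.\tag{2.2}$$

The first lemma rests on Vishik's vortex [12], in the compactly supported form due to Albritton, Brué and Colombo [1]. Its transfer to smooth bounded domains appears in Kostianko *et al* [8]. We include a short argument covering our setting.

**Lemma 2.1.** There is a vortex $\Phi$ in $\Omega$ such that $-A_\Phi:=-\nu A-N'(\Phi)$ has an eigenvalue with positive real part.

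*Proof.* We use a standard perturbation principle. Let $K_j(s)$ be compact operators, holomorphic in $\operatorname{Re}s>0$, which converge in norm to $K(s)$, locally uniformly. Suppose that $I+K$ is invertible somewhere but singular at $s_0$. Then, for large $j$, $I+K_j$ is singular near $s_0$. Otherwise the inverses would be uniformly bounded on a small circle about $s_0$, and hence at $s_0$.

By [1, Proposition 2.2], there is a vortex $\Phi_0$ in $\mathbb R^2$ for which
$$\omega\mapsto-\Phi_0\cdot\nabla\omega-K\omega,\qquad K\omega=(\nabla^\perp\Delta^{-1}\omega)\cdot\nabla\operatorname{curl}\Phi_0,$$
has an eigenvalue with positive real part on the $L^2$-functions of one angular frequency $k$, $|k|\ge2$. On this space $K$ is compact, and $\Phi_0\cdot\nabla$ is bounded and skew-adjoint. The resolvents $(s-\nu_1\Delta+\Phi_0\cdot\nabla)^{-1}$ are bounded by $1/\operatorname{Re}s$ and converge strongly as $\nu_1\to0$. Their products with $K$ therefore converge in norm. So an unstable eigenvalue persists for some $\nu_1>0$.

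The eigenfunction $\omega$ has mean zero. It decays exponentially, because $(s-\nu_1\Delta)\omega$ has compact support. Its velocity field thus lies in the space $\mathcal V$ of solenoidal $H^1(\mathbb R^2)$-fields and solves the eigenvalue problem in velocity form.

The map $N'(\Phi_0):\mathcal V\to\mathcal V^*$ is compact. Fix $\xi_0\in\Omega$. By Céa's lemma, the Stokes resolvents on $R(\Omega-\xi_0)$ converge strongly, as maps $\mathcal V^*\to\mathcal V$, to the resolvent on $\mathbb R^2$ as $R\to\infty$. The principle gives an unstable eigenvalue for some large $R$. Take $\Phi(\xi)=(\nu R/\nu_1)\Phi_0(R(\xi-\xi_0))$. □

Let $\sigma>0$ be the largest real part of an eigenvalue of $-A_\Phi$. Put $\Lambda=|\nabla\Phi|_{L^\infty}\ge\sigma$ and $\kappa_2=2\Lambda$. Fix $\kappa_1\in(\sigma/2,\sigma)$ which is not the real part of an eigenvalue.

For $T\ge5$ set $\bar y(t)=\chi(t)\Phi$. Here $\chi$ is smooth with values in $[0,1]$, vanishes near $0$ and on $[T-1,T]$, and equals $1$ on $[1,T-2]$. The shapes of its two transitions do not depend on $T$. Write
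$$Ev=Sv+N'(\bar y)v,\qquad E_\kappa v=((E+\kappa)v,v(0)).$$
The energy estimate shows that $E_\Lambda^{-1}:Z^*\to W$ is uniformly bounded. Consequently

$$|v|_W\le C(|E_0v|+\|v\|).\tag{2.3}$$

**Lemma 2.2.** Let $\kappa>\sigma$ and $|y-\bar y|_W\le1$. Then $e_y(y)^{-1}$ is bounded by $C_\kappa$ in the $\kappa$-norms. Its unweighted norm is at most $C_\kappa e^{\kappa T}$.

*Proof.* The operator $-A_\Phi$ generates an analytic semigroup and has compact resolvent. So the evolution operator of $E+\kappa$ decays exponentially on $H$, uniformly in $T$.

Let $(E+\kappa)v=f$ on an interval $I=(t_0,t_1)$. Let $v_1$ solve $(E+\Lambda)v_1=f$ with the same initial value. Then $(E+\kappa)(v-v_1)=(\Lambda-\kappa)v_1$. Duhamel's formula and Young's inequality bound $v$ in $L^2(I;H)$. The energy estimate then gives
$$|v|_{L^\infty(I;H)}+|v|_{L^2(I;V)}\le C_\kappa\big(|v(t_0)|_H+|f|_{L^2(I;V^*)}\big).$$
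The additional term $N'(y-\bar y)v$ can be absorbed when $|y-\bar y|_{L^4(I\times\Omega)}$ is small. A number of such intervals that is independent of $T$ covers $(0,T)$. The equation bounds $v_t$. Finally, multiplication by $e^{\kappa(T-t)}$ transforms $E$ into $E+\kappa$. □

Let $Q_1=(T-1,T)\times\Omega$. A field on $Q_1$ is called *fixed* if, as a function of $(t-T,\xi)$, it does not depend on $T$.

**Lemma 2.3.** For a suitable $\chi$ there are $h\in W$ and $f\in U$, with $f$ supported in $1\le t\le2$, such that
$$e_y(\bar y)h=(f,0),\qquad 0<\|f\|\le Ce^{-\sigma T},\qquad |h|_{\kappa_1}\le C.$$
On $Q_1$, $h$ is a fixed nonzero solution of the Stokes equations.

If $|y-\bar y|_W\le1/C$, there is $h_y\in W$ with
$$|h_y-h|\le C|y-\bar y|,\qquad |e_y(y)h_y|\le Ce^{-\kappa_1T}.$$
If in addition $y=\bar y$ outside $Q_1$, then $e_y(y)h_y=(f,0)$.

*Proof.* Let $-A_\Phi\psi_0=s_0\psi_0$ with $\operatorname{Re}s_0=\sigma$ and $\operatorname{Re}\psi_0\ne0$. Put $\tilde h=\operatorname{Re}(e^{s_0(t-T+2)}\psi_0)$ for $t\le T-2$, and continue it by $E\tilde h=0$.

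If $\chi$ drops to zero within a time $t_1$, then $\tilde h$ changes by at most $C\sqrt{t_1}$ in $V^*$ during that time. For small $t_1$ it therefore continues as a nonzero Stokes solution. Take a smooth cutoff $\chi_1$ that vanishes for $t\le1$ and equals $1$ for $t\ge2$. Then $h=\chi_1\tilde h$ and $f=\chi_1'\tilde h$ have the stated properties.

By the choice of $\kappa_1$, the operators $(is+\kappa_1+A_\Phi)^{-1}:V^*\to V$ are bounded uniformly in $s\in\mathbb R$. By Plancherel's theorem, $\partial_t+A_\Phi$ is invertible in the $\kappa_1$-norms on the whole time axis. A Neumann series therefore solves
$$k_t+A_\Phi k=-\mathbf 1_{(1,T-2)}N'(y-\bar y)(\tilde h+k),\qquad |k|_{\kappa_1}\le C|y-\bar y|.$$
On $(1,T-2)$ the sum $\tilde h+k$ solves the equation linearized at $y$. Continue it to $T$ by that equation and multiply by $\chi_1$. This gives $h_y$. If $y=\bar y$ outside $Q_1$, then $k=0$. □

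## 3 Optimality conditions

### 3.1 The desired state

We arrange that the first step from zero ends at a feasible point which is not stationary. A moving vortex serves this purpose. Let $\mathcal D$ be the space of solenoidal fields in $C_0^\infty(Q_1)^2$. For $\zeta\in\mathcal D$, the expression $\langle N(v),\zeta\rangle=-\int_Qv\otimes v:\nabla\zeta$ is defined and continuous for $v\in L^2(H)$.

**Lemma 3.1.** There are fixed $Y,\zeta\in\mathcal D$ such that $N(Y)=0$ and, with $g=N'(Y)^*SY\in L^2(H)$,
$$(g,h)\ne0,\qquad\langle N(g),\zeta\rangle=2,\qquad\langle N(h),\zeta\rangle=0.$$

*Proof.* For a vortex $\Psi\ne0$ and $q\in\mathbb R^2$ put
$$G_q=(\nabla\Psi)^t\partial_q\Psi-(\Psi\cdot\nabla)\partial_q\Psi.$$
Rotational symmetry gives $\int G_q=bq$ with $b=\frac12\int|\nabla\Psi|^2>0$.

Let $t_0=T-\frac12$. Center $\Psi$ at a Lebesgue point of $h(t_0)$ at which $h(t_0)$ is nonzero, and take this point as the origin. Replacing $\Psi$ by $\Psi(j\,\cdot)$ replaces $G_q$ by $j^2G_q(j\,\cdot)$. For large $j$, the linear map $q\mapsto\int G_q\cdot h(t_0)$ is therefore nonzero. Fix such a vortex.

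We claim that the quadratic map $q\mapsto N(PG_q)$ is also nonzero. Otherwise it vanishes for the complex vector $q=(1,i)$. For this $q$, symmetry gives $\omega:=\operatorname{curl}G_q=\omega_1(R)e^{i\varphi}$ in polar coordinates $(R,\varphi)$. On a disc slightly larger than the support of $\Psi$, write $PG_q=\nabla^\perp\psi$. Let $\psi_1(R)$ be the coefficient of $e^{i\varphi}$ in $\psi$. The equations $\Delta\psi=\omega$ and $\nabla^\perp\psi\cdot\nabla\omega=0$ imply
$$(R^2\psi_1'-R\psi_1)'=R^2\omega_1,\qquad \psi_1'\omega_1=\psi_1\omega_1'.$$
Integration by parts gives
$$2\pi\int R^2\omega_1\,dR=\int(\xi_1-i\xi_2)\,\omega\,d\xi=-2ib\ne0.$$
So $\psi_1$ and $\psi_1'$ do not both vanish at $R_0=\max\operatorname{supp}\omega_1$. On an interval to the left of $R_0$ we thus have $\psi_1\ne0$ and $\omega_1=k\psi_1$ with a constant $k$. Since $\omega_1(R_0)=\omega_1'(R_0)=0$, it follows that $k=0$. This contradicts the definition of $R_0$.

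Choose a real $q$ at which both maps are nonzero. Set
$$Y(t,\xi)=a(t)\Psi(\xi-(t-t_0)q),$$
where $a\ne0$ is smooth and supported near $t_0$. By (2.2), $N(Y)=0$ and $g(t)=-a(t)^2P[G_q(\cdot-(t-t_0)q)]$. If the support of $a$ is short enough, then $(g,h)\ne0$ and $N(g)\neq0$ on $\mathcal D$.

Finally, $N(g)$ vanishes near $t=T$, whereas $N(h)$ is analytic in time on $Q_1$. Hence $N(g)$ is not a multiple of $N(h)$, and the required $\zeta$ exists. □

For $r\ge0$ define
$$y_r=\bar y+rY,\qquad w_r=(y_r,\ Sy_r,\ (cSy_r,0)),\qquad z_r=y_r-c(\partial_t+\nu\Delta)Sy_r.$$
We write $\bar w=(\bar x,\bar\lambda)$ for $w_r$ at $r=0$, and $\bar p=cS\bar y$. The fields $z_r$ have the smoothness required in Theorem 1.1. For $z=z_r$, (2.2) gives

$$F(w_r)=\mathcal Q(w_r)=(cr^2g,0,0).\tag{3.1}$$

Thus $w_r$ is feasible. By (1.2), it solves the Newton equation at $w=0$.

### 3.2 Second order conditions

The derivative $F'$ does not depend on $z$. We require $c_0\le1$ and
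$$c_0\big(\kappa_2^2+2|\nabla S\bar y|_{L^\infty}\big)\le\tfrac12.$$
The form $\bar L=L_{yy}(\bar w)$ then satisfies $\bar L(v,v)\ge(\frac12+c\kappa_2^2)\|v\|^2$.

**Lemma 3.2.** For $0\le\kappa\le\kappa_2$, the operator $F'(\bar w)$ and its inverse are uniformly bounded in the $\kappa$-norms. If $c_0$ is small enough, then
$$\bar\delta:=-F'(\bar w)^{-1}(g,0,0)\quad\text{satisfies}\quad\langle N(\bar\delta_y),\zeta\rangle\ge1.$$

*Proof.* Boundedness of $F'(\bar w)$ follows from the pointwise bounds on $\bar y$, $\bar p$ and their gradients. After multiplication by the weight, the system to be solved for $(v,s,\lambda)$, with $\lambda=(q,q_0)$, is
$$\bar Lv+E_{-\kappa}^*\lambda=f_1,\qquad cs-q=f_2,\qquad E_\kappa v-(s,0)=f_3.$$
Subtracting $v_1=E_\Lambda^{-1}f_3$ and $s_1=(\kappa-\Lambda)v_1$ reduces it to the case $f_3=0$. Then $Ps=(E+\kappa)v$ and $c(I-P)s=(I-P)f_2$. Moreover, $v$ lies in
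$$W_0=\{v\in W:v(0)=0,\ Ev\in L^2(H)\}.$$
By (2.3), the graph norm of $W_0$ dominates the norm of $W$. Testing the first equation with $\psi\in W_0$ gives
$$a_\kappa(v,\psi):=\bar L(v,\psi)+c\big((E+\kappa)v,(E-\kappa)\psi\big)=\langle f_1,\psi\rangle+(f_2,(E-\kappa)\psi).$$
We have $a_\kappa(v,v)\ge\frac12\|v\|^2+c\|Ev\|^2$. The Lax–Milgram lemma yields a unique $v$, and hence $s$, with uniform bounds.

Define $\lambda$ by the first equation. Since $E-\kappa$ maps $W_0$ onto $L^2(H)$, the second equation follows. The identity $E_\Lambda^*\lambda=f_1-\bar Lv+(\Lambda+\kappa)q$, with $q=cs-f_2$, bounds $\lambda$ uniformly.

For the last assertion take $\tilde g\in\mathcal D$ and put $\psi=-\bar\delta_y-\tilde g$. Since $\bar y=\bar p=0$ on $Q_1$,
$$a_0(\psi,\psi)=(g-\tilde g,\psi)-c(S\tilde g,E\psi).$$
Hence $\|\psi\|^2\le4\|g-\tilde g\|^2+c\|S\tilde g\|^2$. By density, $\|\bar\delta_y+g\|\to0$ as $c\to0$, uniformly in $T$. Now use $\langle N(g),\zeta\rangle=2$. □

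The same proof with $\Phi=0$ bounds $F'(0)^{-1}$.

**Lemma 3.3.** There is $\rho>0$ such that Theorem 1.1 i holds for $z=z_r$ and all small $r\ge0$, with $|w^*-\bar w|=O(r)$. For $w\in\mathcal B$ and $(v,s)\in X$,

$$|v|_W\le C\big(\|v\|+\|s\|+|e_x(v,s)|\big),\qquad L_{xx}(v,s)^2\ge\tfrac14\|v\|^2+\epsilon\|s\|^2-|e_x(v,s)|^2.\tag{3.2}$$

In particular, (1.4) accepts $\gamma=1$ on $\mathcal B$. The Newton step $\delta$ at $w\in\mathcal B$ satisfies

$$|w+\delta-w^*|\le|w-w^*|^2/(2\rho).\tag{3.3}$$

*Proof.* By Lemma 3.2 and (2.1), $F'$ is uniformly invertible on a ball about $\bar w$ of fixed radius. Since $F(\bar w)=O(r)$, the contraction principle gives a zero $w^*=\bar w+O(r)$. By (1.2), $F'(w)(w+\delta-w^*)=\mathcal Q(w^*-w)$. This gives (3.3) for small $\rho$. For small $r$ we have $\bar w,w_r\in\mathcal B$, and (1.8) follows.

The first estimate in (3.2) is a perturbation of (2.3). For small $\rho$ it implies the second, because
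$$L_{xx}(v,s)^2\ge\tfrac12\|v\|^2+c\|s\|^2-C\rho|v|_W^2.$$

It remains to prove global optimality. Let $x^*+(v,s)$ be feasible. Then $v(0)=0$ and $Sv+N'(y^*)v+N(v)=s$. Test this equation with $v$. The cubic term vanishes, and the term containing $y^*-\bar y$ can be absorbed. We obtain $|v|_{L^4(Q)}^2\le C(\|v\|^2+\|s\|^2)$. Since $L(\cdot,\lambda^*)$ is quadratic,
$$2\big(J(x^*+(v,s))-J(x^*)\big)=L_{xx}(w^*)(v,s)^2\ge\tfrac12\|v\|^2+c\|s\|^2-O(r)|v|^2_{L^4(Q)}.$$
For small $r$ this is positive unless $(v,s)=0$. □

## 4 Lower bounds for the globalized method

### 4.1 Line search

We first show that an iteration which must stay nearly feasible moves slowly. For $\theta\in(0,1)$, let $n_*$ be the first index with $\sum_{j<n_*}\alpha_j\ge\theta$. Put $n_*=\infty$ if there is none.

**Lemma 4.1.** Let $D\in W$ satisfy $|D|_{\kappa_2}\le C_0$ and $\langle N(D),\zeta\rangle\ge1$. There is $\theta_0>0$, depending on $C_0$ but not on $T$, with the following property. Fix $\ell\in(0,\theta_0]$. Suppose that steps (1.7), with $e_x\delta_x=-e$, satisfy

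$$|y^j-\bar y|_{\kappa_1}+|\delta_y^j/\ell-D|_{\kappa_1}\le\theta_0\quad(j<n_*),\qquad |e(x^j)|\le\bar e\quad(j\le n_*).\tag{4.1}$$

Then $n_*\ge\bar e^{-1/2}/C$. With restricted corrections, $n_*\ge\bar e^{-1}/C$. If all steps are straight, unweighted norms suffice in (4.1).

*Proof.* Since $e$ is quadratic,

$$e(x^{j+1})=(1-\alpha_j)e(x^j)+(R^j,0).\tag{4.2}$$

For a straight step $R^j=\alpha_j^2N(\delta_y)$. For a corrected step $R^j=\alpha_j^3N'(\delta_y)\hat\delta+\alpha_j^4N(\hat\delta)$. We construct one functional that is positive on both kinds of remainder.

Put $\hat D=-e_y(\bar y)^{-1}(N(D),0)$. By Lemma 2.2, $|\hat D|_{\kappa_2}\le C$. On the other hand, $1\le-\langle E\hat D,\zeta\rangle\le C\|\hat D\|$. By skew-symmetry of the convection term, at almost every time
$$\langle N'(D)\hat D,D\rangle_{V^*,V}=-\langle N(D),\hat D\rangle_{V^*,V}=\langle E\hat D,\hat D\rangle_{V^*,V}.$$
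Multiply by $\omega(t)=e^{\kappa_2(T-t)}$ and integrate. Since $\hat D(0)=0$ and $\kappa_2=2\Lambda$, we get
$$\langle N'(D)\hat D,\omega D\rangle\ge\nu\|\nabla\hat D\|^2\ge1/C.$$
Also $\langle N(D),\omega D\rangle=0$. For a large constant $K$, the field $\zeta'=\zeta+K\omega D$ is therefore bounded in $L^2(V)$ and satisfies
$$\langle N(D),\zeta'\rangle\ge1,\qquad\langle N'(D)\hat D,\zeta'\rangle\ge1.$$

For a corrected step,
$$e_y(y^j)(\hat\delta/\ell^2-\hat D)=\big(N(D)-N(\delta_y/\ell)-N'(y^j-\bar y)\hat D,\ 0\big).$$
By (2.1), the right-hand side is $O(\theta_0)$ in the $2\kappa_1$-norm. Since $2\kappa_1>\sigma$, Lemma 2.2 gives $\hat\delta/\ell^2=\hat D+O(\theta_0)$. For small $\theta_0$ we conclude that
$$\langle R^j,\zeta'\rangle\ge\tfrac12(\ell\alpha_j)^k,$$
with $k=2$ for straight steps and $k=3$ for corrected steps.

Assume $n_*<\infty$. Test (4.2) with $\zeta'$ and sum over $j<n_*$. Since $\sum\alpha_j\le2$, this gives $\sum\alpha_j^3\le C\bar e$. With restricted corrections it gives $\sum\alpha_j^2\le C\bar e$. Hölder's inequality, $\theta^k\le n_*^{k-1}\sum\alpha_j^k$, completes the proof. □

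### 4.2 The penalty parameter

Let $z=z_r$ and $\ell=cr^2$, with $r>0$ and $\theta>0$ small and independent of $T$.

**Lemma 4.2.** Let $\kappa\in\{0,\kappa_1\}$, $e(x^0)=0$ and $|w^0-w_r|_\kappa\le\theta\ell$. Use directions from a.), nondecreasing positive $\mu_n$, and steps (1.7) that do not increase $J+\mu_n|e|$. If $\kappa=0$, let all steps be straight. Then

$$|e(x^n)|\le CT/\mu_0\qquad\text{for all }n.\tag{4.3}$$

Moreover, there is $\tau_0>0$ such that $|F(w^n)|>\tau_0$ for $n<(\mu_0/T)^{1/2}/C$. With restricted corrections this holds for $n<\mu_0/(CT)$.

*Proof.* Since $J\ge0$, the sequence $J(x^n)/\mu_n+|e(x^n)|$ is nonincreasing. Together with $J(x^0)\le CT$, this proves (4.3).

Suppose $|w-w_r|_\kappa\le\ell$. Then $w\in\mathcal B$, so $\gamma=1$. By (3.1) and Lemma 3.2, the Newton step is $O(\ell)$ in the $\kappa$-norm. For $\kappa=\kappa_1$, Lemma 2.2 shows that the correction is $O(\ell^2)$. By induction, $|w^j-w_r|_\kappa=O(\theta\ell)$ for $j<n_*$. For these indices, in the $\kappa$-norms,
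$$F(w^j)=\ell\big((g,0,0)+O(\theta)\big),\qquad\delta^j=\ell\big(\bar\delta+O(r+\theta)\big).$$
The first relation gives $|F(w^j)|>\tau_0$ for a suitable $\tau_0$. The second allows us to apply Lemma 4.1 with $D=\bar\delta_y$ and $\bar e=CT/\mu_0$. □

*Proof of the lower bounds in Theorem 1.1.* Consider a feasible $w$ with $|w-w_r|\le\theta\ell$. There $d=0$, and the first Newton equation reads $L_{yy}\delta_y+e_y^*\delta_\lambda=-F_1(w)$. The vector in (P1) is therefore
$$m=-2e_y^{-*}F_1(w)-2\delta_\lambda+\hat\lambda.$$
Its last two terms are $O(\sqrt T)$. By Lemmas 2.3 and 3.1,
$$\big|\langle e_yh_y,\ e_y^{-*}F_1(w)\rangle\big|=|\langle F_1(w),h_y\rangle|=\ell\,|(g,h)+O(r+\theta)|\ge1/C.$$
For large $T$ this implies

$$|m|\ge e^{\kappa_1T}/C,\qquad\text{and}\qquad|m|\ge e^{\sigma T}/C\ \text{ if }w=w_r.\tag{4.4}$$

Since $\kappa_1>\sigma/2$, Lemma 4.2 with $\kappa=0$ proves iii.

Next let $w^0=0$. The test accepts $\gamma=1$, and the step is $w_r$. In particular $|F(0)|\ge|w_r|/C>\tau_0$. We have $e(x^0)=0$, $N(\delta_y)=0$ and $\eta_0=-J_{xx}(\delta_x)^2$. Since $\beta<\frac12$, formula (1.6) gives $\alpha_0=1$. Hence $w^1=w_r$, and (4.4) gives $\mu_1\ge e^{\sigma T}/C$. Apply Lemma 4.2 with $\kappa=\kappa_1$ from $w^1$ onwards. This proves iv and $n_T(0)\ge e^{\sigma T}/(CT)$.

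Finally take
$$w^0=\bar w-(0,Kf,0),\qquad K=r/\|f\|\ge e^{\sigma T}/C.$$
For small $r$ this point lies in $\mathcal B$. Since $\mathcal Q(w_r-w^0)=F(w_r)$, the Newton step is $w_r-w^0$, and $\delta_y=rY$. Thus $|F(w^0)|\ge1/C$, which exceeds $\tau_0$ after decreasing $\tau_0$. Now $e(x^0)=(Kf,0)$ is bounded, while $d^0=Kh$. Therefore
$$\mu_0|e(x^0)|\ge\langle e(x^0),m^0\rangle=\bar L(Kh+2rY,Kh)+O(\sqrt T)\ge e^{2\sigma T}/C.$$
So $\mu_0$ and $|\eta_0|$ are at least $e^{2\sigma T}/C$. Since $N(\delta_y)=0$, we again have $\alpha_0=1$ and $w^1=w_r$. Lemma 4.2 gives $n_T(w^0)\ge e^{2\sigma T}/(CT)$. □

### 4.3 Positive definiteness

The test (1.4) measures curvature along $(\delta_y+d^n,\delta_u)$. An exponentially small infeasibility can make $d^n$ much larger than the step. The test then misses negative curvature along the step itself.

*Proof of Theorem 1.2.* Take $r=0$, so that $w^*=\bar w$. By Lemma 3.1 and density, there is a fixed $D\in\mathcal D$ with $\langle N(D),\zeta\rangle\ge1$. Put
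$$\tilde\delta=(D,SD,0),\qquad \bar w_k=\bar w-(0,0,(k\zeta,0)).$$
Recall that $\bar p=0$ on $Q_1$ and $\langle N(h),\zeta\rangle=0$. There is thus a constant $k_0>0$ such that, for $k\ge k_0$,

$$L_{xx}(\bar w_k)(D,SD)^2\le-1,\qquad L_{xx}(\bar w_k)(h,0)^2\ge\tfrac12\|h\|^2\ge1/C.\tag{4.5}$$

*Step 1: choice of $k$.* Equip $W_0$ with the scalar product $a_0$ from Lemma 3.2. Define a self-adjoint operator $\Gamma$ by $a_0(\Gamma v,\psi)=\langle N'(v)\psi,\zeta\rangle$. Then $|a_0(\Gamma v,v)|\le C|v|^2_{L^2(Q_1)}$.

By the Aubin–Lions lemma on $Q_1$, we have $|a_0(\Gamma v,v)|\le a_0(v,v)/(4k_0)$ on a subspace whose codimension is bounded independently of $T$. So $\Gamma$ has a bounded number of spectral points above $1/(4k_0)$. We can therefore choose $k\in[k_0,2k_0]$, depending on $T$, such that $(I-k\Gamma)^{-1}$ is uniformly bounded.

Consider $F'(\bar w_k)\delta=b$, and let $v$ be the state component of $\delta$. The equation is equivalent to
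$$F'(\bar w)\delta=b+k(N'(v)^*\zeta,0,0).$$
Let $v_0$ be the state component of $F'(\bar w)^{-1}b$. Then $v-v_0\in W_0$ is determined by
$$a_0\big((I-k\Gamma)(v-v_0),\psi\big)=k\langle N'(v_0)\psi,\zeta\rangle\qquad(\psi\in W_0).$$
Thus there is a unique solution, and $|v|\le C|b|$. Since $\zeta$ is supported in $Q_1$, Lemma 3.2 shows that $F'(\bar w_k)^{-1}$ is uniformly bounded in the $\kappa_1$-norms.

*Step 2: the starting point.* Fix small $\ell,\theta>0$ and let $T$ be large. Since $|f|_{\kappa_1}\to0$ as $T\to\infty$, the contraction principle gives $(x^0,\tilde\lambda)$ with
$$F(x^0,\tilde\lambda)=-\ell F'(\bar w_k)\tilde\delta+(0,0,(f,0)),\qquad|(x^0,\tilde\lambda)-\bar w|_{\kappa_1}=O(\ell).$$
The last component of $F'(\bar w_k)\tilde\delta$ vanishes, so $e(x^0)=(f,0)$. Set $\lambda^0=\bar\lambda-(k\zeta,0)$. Then $y^0(0)=0$ and $|w^0-w^*|\le C$. Also $cu^0-p^0=k\zeta+O(\ell)$, so $|F(w^0)|$ is bounded below independently of $T,\ell,\theta$.

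For $\gamma=1$, system (1.3) at $w=(x,\lambda)$ can be written as

$$F'(w)(\delta_x,\hat\lambda-\tilde\lambda)=-F(x,\tilde\lambda).\tag{4.6}$$

Suppose that $|x-x^0|_{\kappa_1}\le\ell$ and that $|\lambda-\lambda^0|_{\kappa_1}$ is below a small constant. By Step 1, $\delta_x$ and $\hat\lambda-\tilde\lambda$ are then $O(\ell)$ and $\delta_\lambda$ is $O(1)$, in the $\kappa_1$-norms. By Lemma 2.2, $|\hat\delta|_{2\kappa_1}=O(\ell^2)$. In particular, one undamped step from $w^0$ ends in $\mathcal B$. This proves (1.8).

*Step 3: induction.* Let $j<n_*$. Assume that all earlier steps used $\gamma=1$ and did not increase $|e|$. Summing the bounds of Step 2 gives
$$|x^j-x^0|_{\kappa_1}=O(\theta\ell),\qquad|\lambda^j-\lambda^0|_{\kappa_1}=O(\theta).$$
By (4.6), the direction for $\gamma=1$ satisfies

$$\delta_x=\ell\big((D,SD)+O(\ell+\theta)\big)\quad\text{in the }\kappa_1\text{-norm}.\tag{4.7}$$

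We first check that the test accepts it. By (4.2),
$$e(x^j)=(\pi_jf+R,0),\qquad \pi_j=\prod_{i<j}(1-\alpha_i)\in[1-\theta,1],\qquad|R|_{2\kappa_1}=O(\ell^2).$$
Hence
$$e_y(y^j)(d^j-\pi_jh)=\big(R-\pi_jN'(y^j-\bar y)h,\ 0\big).$$
The right-hand side is $O(\ell)$ in the $2\kappa_1$-norm. Lemma 2.2 gives $d^j=h+O(\ell+\theta)$. By (4.5), the left-hand side of (1.4) is at least $\frac14\|h\|^2$. Its right-hand side is $O(\ell^2)$. So $\gamma=1$ is accepted.

Next we show that the step increases $J$. By (1.3), (4.5) and (4.7),
$$J_x\delta_x=-L_{xx}(\delta_x)^2+\langle e,\hat\lambda\rangle\ge\tfrac34\ell^2-C\sqrt T\,e^{-\sigma T}\ge\tfrac12\ell^2.$$
For a corrected step we use $\langle N(D),\bar p\rangle=0$ to obtain
$$J_y\hat\delta=\langle F_1(x^j,\bar\lambda),\hat\delta\rangle+\langle N(\delta_y),\bar p\rangle=O(\ell^2(\ell+\theta)).$$
Convexity of $J$ now gives $J(x^{j+1})\ge J(x^j)+\alpha_j\ell^2/4$. By hypothesis the step cannot increase $|e|$. This closes the induction.

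We have shown that $|e(x^j)|\le Ce^{-\sigma T}$ for $j\le n_*$. Lemma 4.1 gives the asserted lower bounds for $n_*$. For $j<n_*$ we also have $|F(w^j)-F(w^0)|=O(\theta)$. Hence $|F(w^j)|\ge\frac12|F(w^0)|$ for small $\theta$. □

## 5 Convergence analysis

### 5.1 Local convergence

*Proof of the upper bounds in Theorem 1.1.* Run Algorithm 1.1 from a point of $\mathcal B$. By (3.3),
$$|w^{n+1}-w^*|\le(1-\alpha_n/2)|w^n-w^*|.$$
So the iterates stay in $\mathcal B$, where $|e|\le C$ and $|\hat\lambda|\le C\sqrt T$. From (1.3),

$$\eta_n=-L_{xx}(\delta_x)^2+\langle e,\hat\lambda\rangle-\mu_n|e|.\tag{5.1}$$

Together with (3.2) and (1.5), this gives
$$|\delta_x|^2\le C\big(L_{xx}(\delta_x)^2+2|e|^2\big)\le C\sqrt T\,|\eta_n|.$$
Hence $\alpha_n^{-1}\le C\sqrt T(1+\mu_n)$. The tolerance $\tau\le\tau_0$ is reached within

$$C\sqrt T\,\big(1+\sup_n\mu_n\big)\log(C/\tau)\tag{5.2}$$

steps. For (P1) and any $\kappa>\sigma$, Lemma 2.2 yields
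$$|m^n|\le C_\kappa\big(e^{\kappa T}+e^{2\kappa T}|e(x^n)|\big).$$
Insert this in (5.2), let $T\to\infty$, and then let $\kappa\downarrow\sigma$. This gives the upper rate $2\sigma$ on $\mathcal B$.

For the start at zero we have $\mu_0\le C\sqrt T$ and $w^1=w_r$. By (4.3) and (4.4), $|e(x^n)|\le CTe^{-\sigma T}$ for all $n$. So $\sup_n\mu_n\le C_\kappa Te^{(2\kappa-\sigma)T}$, which gives the upper rate $\sigma$. □

**Remark 5.1.** By (3.2) and (5.1), condition (1.5) holds on $\mathcal B$ as soon as $\mu_n\ge|\hat\lambda|+|e|+\epsilon_1$. Rule (P2) therefore keeps $\mu_n\le C\sqrt T$ for starts at zero or in $\mathcal B$. By (5.2), it then needs at most $CT\log(C/\tau)$ steps. The two penalty rules of [6] are thus exponentially separated on these problems.

### 5.2 Global convergence

*Proof of Theorem 1.3.* Let $K$ denote varying constants of the form $e^{C(1+M^2)}$. Gronwall's lemma bounds $e_y(y^n)^{-1}$ by $K$. Hence $|e|,|d^n|\le K$.

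Put $v=\delta_y+d^n$. Then $e_x(v,\delta_u)=0$ and $|v|\le K\|\delta_u\|$. Testing (1.3) with $(v,\delta_u)$ and using (1.4) gives
$$\epsilon\|\delta_u\|^2\le L_\gamma^{yy}(d^n,v)-J_x(v,\delta_u)\le K\|\delta_u\|.$$
It follows in turn that $\delta_u$, $\delta_y$, $\hat\lambda$ and $m^n$ are bounded by $K$. So $\mu_n\le K$ for both rules. By (1.5),
$$|\delta_x|^2\le K(\|\delta_u\|^2+|e|^2)\le K|\eta_n|,$$
and (1.6) gives $\alpha_n\ge1/K$.

The nonnegative sequence $J(x^n)/\mu_n+|e(x^n)|$ starts below $K$. It decreases by at least $\beta\alpha_n|\eta_n|/\mu_n$ in step $n$. Therefore $\sum_n|\delta_x^n|^2\le K$.

By (1.3), $F(w^n)+F'(w^n)\delta^n=((1-\gamma)N'(\delta_y^n)^*p^n,0,0)$. With (1.2) we obtain
$$|F(w^{n+1})|\le(1-1/K)|F(w^n)|+K|\delta_x^n|.$$
Young's inequality for convolutions of sequences yields $\sum_n|F(w^n)|^2\le K$.

For optimality, consider the run from zero in Theorem 1.1. It satisfies the hypotheses with $M=C\sqrt T$, while
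$$\sum_n|F(w^n)|^2\ge\tau_0^2\,e^{\sigma T}/(CT)\ge e^{M^2/C}$$
for large $T$. □
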